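# Clocked Reward Shaping: Horizon-Free and Near-Optimal Memory for Clients with Different Time Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clients of one reinforcement learning agent discount the future differently, every stationary policy can be far from optimal for their average return. Known near-optimal policies count steps, so their memory grows with the horizon. We determine the memory that is actually needed, up to logarithmic factors. For $K$ clients and accuracy $\epsilon$, a controller with $O(K\epsilon^{-1}\log^4(K/\epsilon))$ memory states suffices, whatever the discount factors and the size of the environment. It can be computed in time polynomial in $1/\epsilon$ and the input length, with discount factors written in binary. Conversely, $\Omega(K/\epsilon)$ memory states can be necessary, even in an environment with one state. Our method shapes each client's reward by a randomized clock whose resolution is personalized to the current state. If the clock must be chosen from the discount factors alone, the optimal size becomes $\widetilde\Theta(K/\epsilon^2)$. The memory upper bounds extend to convex discount functions, including quasi-hyperbolic and generalized hyperbolic ones.

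## 1 Introduction

An agent trained from human feedback usually serves many people. The FedRLHF framework of Fan et al. [7] handles their differences through reward shaping. Client $k$ uses its own reward $R_k^0+\lambda H_k$, one policy maximizes the average return, and the effect of the shaping weight on performance is bounded. That analysis takes the discount factor to be common to all clients and considers stationary policies.

Clients also differ in *patience*, and this changes the kind of policy that is needed. Consider an assistant that can work for one client at each step. It should serve the impatient clients first and the patient ones later, although nothing in its environment says when to switch. Feinberg and Shwartz [9] showed that near-optimal stationary policies need not exist in such problems. Pitis [12] showed that consistent aggregation of different time preferences requires non-Markovian rewards.

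These results raise a quantitative question: *how much memory does the agent need?* The existing constructions track elapsed time. With longest effective horizon $H$, a step counter achieves accuracy $\epsilon$ using $O(H\log(1/\epsilon))$ memory states. This number can be exponential in the length of the input.

We answer the question with **Clocked Reward Shaping (CRS)**. We move all differences between clients into their shaped rewards, which resemble those of [7]. The shaping weights are read from a small randomized clock. The result is an ordinary Markov decision process (MDP), whose optimal stationary policy is nearly optimal for the clients.

The main difficulty is that a small clock is noisy. A chain of $n$ geometric waiting times measures time with relative error about $n^{-1/2}$. When the best action changes abruptly with time, this causes a loss of the same order, which suggests that $\epsilon^{-2}$ states are needed. We show that this is correct for clocks chosen independently of the environment. Adapting the clock to the curvature of the value function at each state reduces the requirement to about $\epsilon^{-1}$.

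The paper makes four contributions:

- We introduce CRS, which reduces heterogeneous discounting to a single MDP with a Markovian reward (Section 3).
- We prove that $\widetilde O(K/\epsilon)$ memory states suffice, and give a fully polynomial approximation scheme that finds such a controller (Section 4).
- We prove an $\Omega(K/\epsilon)$ lower bound for all controllers, and show that deterministic controllers admit no horizon-free bound (Section 5.2).
- We show that the optimal size of an environment-independent clock is $\widetilde\Theta(K/\epsilon^2)$ (Section 5.3).

Throughout, tildes hide logarithms of $K/\epsilon$ only.

## 2 Background & Related Work

**Heterogeneous discounting.** Feinberg and Shwartz [9] proved that a sum of differently discounted returns has an optimal policy that is stationary from some time onward, and gave an algorithm to find it. Chatterjee, Forejt and Wojtczak [5] studied the multi-objective version and showed that it needs memory and randomization. Pitis [12] restores the Markov property by adding one real-valued weight per objective to the state. Most recently, Bahmani et al. [2] compute exactly optimal counting strategies in polynomial time, provided that the discount factors are reasonably spaced. They also show that their unrolling can be exponentially deep without this assumption. Fedus et al. [8] approximate hyperbolic discounting by mixtures of exponential discounts. For finite-horizon reachability, Chatterjee and Ibsen-Jensen [6] determined the memory of deterministic counter strategies, which grows with the size of the MDP.

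**Randomized clocks.** Probabilistic counting goes back to Morris [11], and Carr [4] replaces a deadline by a sequence of random waiting times. The observation that random rounding to a grid can only raise a convex value function appears in Lovejoy's bounds for partially observed MDPs [10]. We use it for the easy half of Theorem 4.1. Our grid refinement is modeled on dyadic decompositions and the Hardy–Littlewood maximal function [14]. Aldous and Shepp [1] used a martingale to bound from below the variance of hitting times in small Markov chains. Lemma 5.1 adapts their idea to an $L^1$ error and to a prescribed window of time.

**Novelty of Our Approach.** To our knowledge, no earlier memory bound for this objective is independent of both the horizon and the environment, and no matching lower bound was known. The main new step compares the clock with a randomly *extrapolated* clock. The comparison turns a first-order timing error into an average of curvatures, which a small state-dependent grid can control.

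## 3 Problem Formulation

There are $K$ clients and one environment. The environment has finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$ and an initial state $s_0$. Client $k$ has a reward $r_k(s,a)$, a weight $w_k\ge0$ and a discount function $f_k:[0,\infty)\to[0,\infty)$. We normalize so that $\sum_kw_k=1$ and $\sum_{t\ge0}f_k(t)=1$. *Exponential discounting* is the case $f_k(u)=(1-\gamma_k)\gamma_k^u$ with $0<\gamma_k<1$, whose horizon is $H_k=1/(1-\gamma_k)$. We always take $0<\epsilon\le1/2$.

### 3.1 Incorporating Time Preferences

For real $u\ge0$, define the shaped reward
$$R_u(s,a)=\sum_{k=1}^Kw_kf_k(u)\,r_k(s,a).$$
For two exponential clients with positive weights, $R_u$ is proportional to $r_1+\lambda r_2$, where $\lambda$ varies geometrically with $u$. We also write
$$f=\sum_kw_kf_k,\qquad \Phi(u)=\sum_{t\ge0}f(u+t),\qquad V(s,u)=\sup_\pi\mathbb E^\pi_s\sum_{t\ge0}R_{u+t}(s_t,a_t).$$
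The supremum is over all randomized history-dependent policies.

### 3.2 Global Objective and Memory

The objective is $J(\pi)=\mathbb E^\pi_{s_0}\sum_tR_t(s_t,a_t)$, with optimum $J^*=V(s_0,0)$. A policy is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$.

A *controller* consists of a finite memory set $\mathcal I$, an initial distribution on $\mathcal I$, an action rule $\pi(a\mid s,i)$ and an update rule $Q(i'\mid i,s,a,s')$. Neither rule depends on time. Its *size* is $|\mathcal I|$, the factor by which the state space is enlarged to make the policy stationary.

### 3.3 The CRS Framework

**Algorithm 1: CRS**

1. Choose the blocks, the resolution $m$ and the budgets $c_U$.
2. For each state, cut each regular block into $m$ equal cells.
3. While some cell is not admissible, halve it.
4. Find a stationary policy $\sigma$ that is optimal within $\epsilon/8$ in the clocked MDP.
5. Start from $(s,u)=(s_0,0)$, and repeat lines 6–8 until the clock halts.
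6. Play according to $\sigma(s,u)$, observe the next state $s'$, and set $s\gets s'$.
7. Set $v=u+1$. If $v$ is strictly inside a cell $[p,p+h)$ of $s'$, set $u\gets p+h$ with probability $(v-p)/h$ and $u\gets p$ otherwise. If not, set $u\gets v$.
8. If $u$ is the right end of the current block, move it to the left end of the next block. If there is none, halt the clock.
9. After the clock halts, play a fixed action.

*Blocks (line 1).* A *cover* is a nonempty finite set $\mathcal B$ of powers of two such that, for every $k$, the integers $t\ge1$ outside $\bigcup_{U\in\mathcal B}[U,2U)$ have total $f_k$-weight at most $\epsilon/4$. Let $N=|\mathcal B|$, and let $m\ge256$ be the least power of two with
$$\frac{7000(1+\log_2m)}{m}+8Ne^{-m/2^{17}}\le\frac\epsilon4.\tag{1}$$
Then $m=O(\epsilon^{-1}\log(N/\epsilon))$.

The clock runs through the *opening block* $[0,m)$ and then through the *regular blocks* $[U,2U)$ with $U\in\mathcal B$, $U\ge m$. If a block ends at $b$, the next one starts either at $b$ or at a point at least $2b$. We call the second case a *jump*. Each regular block has a *budget* $c_U$, which is any number satisfying
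$$\tfrac1N\le c_U-4\big(\Phi(U/4)-\Phi(U/2)\big)\le\tfrac2N.$$

*Personalized grids (lines 2–3).* For each state, a *grid* partitions each regular block into cells $[p,p+h)$. Here $h$ is a power of two dividing $p$, and
$$h_U:=\max\{1,U/m^2\}\le h\le U/m.$$
Let $\Delta_s(p,\rho)=V(s,p-\rho)-2V(s,p)+V(s,p+\rho)$. The *score* of a cell of state $s$ is
$$\max_\rho\ \frac{h\,m\,U}{c_U\,\rho^2}\,\Delta_s(p,\rho),\tag{2}$$
where $\rho$ ranges over the powers of two in $[U/m,U/2]$. The cell is *admissible* if $h=1$ or its score is at most $1$.

*Reward shaping (line 4).* The *clocked MDP* has states $(s,u)$, where $u$ is an integer in $[0,m)$ or the left endpoint of a cell of $s$. Its transitions follow $P$ and lines 7–8. It pays $R_u(s,a)$, undiscounted, until the clock halts. Let $F(\sigma)$ be the expected total reward of a policy $\sigma$ in this MDP, and let $F^*$ be the optimum. We write $J(\sigma)$ for the true objective obtained by running $\sigma$ as in lines 5–9.

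*Memory (lines 5–9).* The controller stores only the rank of $u$ among the grid points of the current state. One further memory state records that the clock has halted.

## 4 Approximation Results

The lemmas of this section are proved in Appendix A and the theorems in Appendix B.

### 4.1 Assumptions

The following assumptions hold throughout.

**Assumption 1 (Bounded rewards).** Every $r_k$ takes values in $[0,1]$.

**Assumption 2 (Convex discounting).** Every $f_k$ is convex and nonincreasing.

*Remark.* For an exponential client, the times $1\le t<\epsilon H_k/8$ have weight at most $\epsilon/8$. So do the times $t\ge H_k\ln(8/\epsilon)$. Hence there is a cover with
$$N=O\Big(\min\Big\{K\log\frac1\epsilon,\ \log\frac{\max_kH_k}{\epsilon\min_kH_k}\Big\}\Big).\tag{3}$$
The same cover works for quasi-hyperbolic weights proportional to $1,\beta\gamma,\beta\gamma^2,\dots$ with $0<\beta\le1$, interpolated linearly. A generalized hyperbolic client, with $f_k(u)\propto(1+u/H_k)^{-1-\alpha}$ and fixed $\alpha>0$, also needs only $O(\log(1/\epsilon))$ blocks.

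### 4.2 Accuracy and Memory Complexity

**Lemma 4.1 (Shape of the Value Function).** *For every $s$, the function $V(s,\cdot)$ is convex and nonincreasing, and $0\le V(s,u)\le\Phi(u)$. For $u\le v$ we have $V(s,u)-V(s,v)\le\Phi(u)-\Phi(v)$. Moreover,*
$$V(s,u)=\max_a\Big\{R_u(s,a)+\sum_{s'}P(s'\mid s,a)V(s',u+1)\Big\}.\tag{4}$$
*If $\kappa_s$ is the second-derivative measure of $V(s,\cdot)$, then $\kappa_s((U/2,\infty))\le c_U/U$. Finally, $\sum_Uc_U\le6$.*

**Lemma 4.2 (Small Admissible Grids).** *Every cell of length $h_U$ is admissible. Start from $m$ equal cells in a regular block, and halve only cells with $h>h_U$ and score above $1/2$. Then at most $m+2m\log_2^2m$ cells result.*

*Remark.* A state may need resolution $U/m^2$ somewhere in a block. Its total curvature is bounded, so it needs this resolution in few places.

**Lemma 4.3 (Bounded Clock Drift).** *Fix any grids, any policy and a regular block. Let $u_0=U,u_1,\dots,u_\zeta=2U$ be the successive clock readings in this block, before any jump. Let $d_n$ be the distance from $u_n+1$ to the nearest endpoint of the cell in which it is rounded, with $d_n=0$ if it is not rounded. Then:*

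1. *Given any history, the expected number of remaining steps in the block is at most $U$.*
2. $\mathbb E\sum_{n<\zeta}d_n\le U(1+\log_2m)$.
3. $\Pr\big(\max_{n\le\zeta}|u_n-U-n|>U/128\big)\le2e^{-m/2^{17}}$.

*Remark.* The grid can change at every step, because the state does. Part 2 shows that these changes cost only a logarithmic factor, since dyadic grids are nested.

**Theorem 4.1 (Accuracy of CRS).** *Suppose that all cells are admissible. Then $F^*\ge J^*-\epsilon/4$, and every policy $\sigma$ of the clocked MDP satisfies*
$$2F(\sigma)\le J(\sigma)+J^*+\epsilon/4.\tag{5}$$
*Consequently $|F^*-J^*|\le\epsilon/4$, and every $\sigma$ with $F(\sigma)\ge F^*-\epsilon/8$ is $\epsilon$-optimal.*

Inequality (5) says that a policy can inflate its shaped return above its true return by at most about half of its true suboptimality. It therefore cannot gain by exploiting errors of the clock.

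**Theorem 4.2 (Memory Complexity of CRS).** *Every instance with a cover of size $N$ has an $\epsilon$-optimal controller of size*
$$O\big(N\epsilon^{-1}\log^3(N/\epsilon)\big).$$
*For exponential discounting, this gives size $O(K\epsilon^{-1}\log^4(K/\epsilon))$. If in addition $P,r_k,w_k,\gamma_k$ are rational and written in binary, such a controller can be computed deterministically in time polynomial in the input length and $1/\epsilon$.*

Theorem 4.2 has three consequences:

1. **No dependence on the horizon or the environment.** A memory of $\log_2(K/\epsilon)+O(\log\log(K/\epsilon))$ bits suffices in every MDP.
2. **Large populations.** By (3), the factor $K$ can be replaced by the logarithm of the ratio between the longest and shortest horizons.
3. **No spacing assumption.** The running time is polynomial even when discount factors are exponentially close to each other or to $1$.

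## 5 Memory–Performance Trade-off Analysis

We now show that Theorem 4.2 is nearly tight, and measure the benefit of personalizing the clock. Lemma 5.1 is proved in Appendix A and the theorems in Appendix C.

### 5.1 Definitions and Preliminaries

**Definition 5.1 (Doubling Clients).** Fix an integer $T_0\ge\epsilon^{-2}$. The *doubling clients* have half-lives $T_k=2^kT_0$ and discount factors $\gamma_k=2^{-1/T_k}$, for $k=1,\dots,K$. Note that $\gamma_{k-1}=\gamma_k^2$.

**Definition 5.2 (Mistiming).** Let $(I_t)$ be a finite time-homogeneous Markov chain, and let $\varphi$ map its states to $[0,1]$. For an even integer $T$ and $\gamma=2^{-1/T}$, the *mistiming* is the random variable
$$D=(1-\gamma)\sum_{t\ge0}\gamma^t\,\big|\varphi(I_t)-\mathbf 1\{t\ge T\}\big|.$$

**Definition 5.3 (Universal Clock).** Fix the discount functions. A finite Markov chain, run independently of the environment, is an *$\epsilon$-universal clock* if it has the following property. For all environments, rewards and weights, some action rule makes the controller with this memory $\epsilon$-optimal.

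**Lemma 5.1 (Accurate Timing Uses New States).** *If $\mathbb ED\le\delta$ and $0<\delta\le1/800$, then with probability at least $1/2$, at least $\min\{T/20,(240\delta)^{-2}\}$ states are visited for the first time during $(T/2,T]$.*

*Remark.* First visits in disjoint windows are visits to different states. The memory costs of different time scales therefore add.

### 5.2 Memory–Performance Trade-off

**Theorem 5.1 (Memory Lower Bound).** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $K\ge2$ and $\epsilon\le\epsilon_0$. Take the doubling clients with equal weights, one state, actions $1,\dots,K$, and rewards $r_k(a)=\mathbf 1\{a=k\}$. Every $\epsilon$-optimal controller has size at least $cK/\epsilon$. If its initial memory and both rules are deterministic, its size exceeds $T_0$.*

This instance is the assistant of Section 1. Theorems 4.2 and 5.1 together show that the worst-case memory is $\widetilde\Theta(K/\epsilon)$. Since $T_0$ can be arbitrarily large, deterministic controllers need memory linear in the horizon, even for two clients and constant accuracy.

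### 5.3 Impact of Personalizing the Clock

**Theorem 5.2 (Size of Universal Clocks).** *Any $K$ exponential discount functions have an $\epsilon$-universal clock with $O(K\epsilon^{-2}\log^3(K/\epsilon))$ states. For $K\ge2$ doubling clients and $\epsilon$ below an absolute constant, every $\epsilon$-universal clock has $\Omega\big(K\epsilon^{-2}/\log^2(1/\epsilon)\big)$ states.*

1. **The benefit of adaptation.** Adapting the memory to the instance saves a factor of $1/\epsilon$ in the worst case, up to logarithms.
2. **Use in learning.** Our universal clock requires no knowledge of $P$, and client $k$ can compute its shaped reward $f_k(u)r_k$ locally. By Theorem 4.1, any method that learns an $\epsilon/8$-optimal policy of the clocked MDP solves the original problem.

## 6 Conclusion and Future Work

Serving $K$ clients with different discount factors to accuracy $\epsilon$ takes $\widetilde\Theta(K/\epsilon)$ memory states in the worst case. It takes $\widetilde\Theta(K/\epsilon^2)$ when the memory is a clock fixed in advance. Both rates are attained by reward shaping.

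The results concern a common transition kernel and additive error on normalized returns. We have not optimized the constants or run experiments. The exact logarithmic factors remain open, as does the case of nonconvex discount functions such as hard deadlines.

## A Proofs of useful lemmas

### Proof of Lemma 4.1

For a fixed policy, the return defining $V(s,u)$ has the form $\sum_{k,t}w_k\alpha_{k,t}f_k(u+t)$, with coefficients $\alpha_{k,t}\in[0,1]$ that do not depend on $u$. It is convex and nonincreasing, lies in $[0,\Phi(u)]$, and drops by at most $\Phi(u)-\Phi(v)$ between $u$ and $v$. Taking a supremum preserves each property. Equation (4) follows by conditioning on the first transition.

Let $V'$ denote the right derivative in $u$, which is nonpositive. By convexity,
$$\kappa_s((U/2,\infty))\le-V'(s,U/2)\le\frac{V(s,U/4)-V(s,U/2)}{U/4}\le\frac{c_U}{U}.$$
The intervals $(U/4,U/2)$ are disjoint, so $\sum_Uc_U\le4\Phi(0)+2=6$. ∎

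### Proof of Lemma 4.2

We use the identity
$$\Delta_s(p,\rho)=\int(\rho-|x-p|)_+\,\kappa_s(dx).\tag{6}$$
For $p\ge U$ and $\rho\le U/2$, the integrand vanishes on $x\le U/2$. Hence $\Delta_s(p,\rho)\le\rho c_U/U$, and the score is at most $\max_\rho hm/\rho=hm^2/U$. This proves the first claim.

Now fix powers of two $h\le U/m\le\rho\le U/2$. The function $x\mapsto\sum_{p\in h\mathbb Z}(\rho-|x-p|)_+$ is $h$-periodic and linear between multiples of $h$. It is therefore constant, and evaluating it at $0$ gives $\rho^2/h$. By (6),
$$\sum_{p\in h\mathbb Z\cap[U,2U)}\frac{hmU}{c_U\rho^2}\,\Delta_s(p,\rho)\le m.$$
At most $2m$ terms of this sum exceed $1/2$. There are at most $\log_2m$ lengths $h>h_U$, and there are $\log_2m$ radii $\rho$. So at most $2m\log_2^2m$ cells are ever halved, and each halving adds one cell. ∎

### Proof of Lemma 4.3

**Part 1.** Rounding is unbiased, so $u_n-n$, stopped at $\zeta$, is a martingale. Since $U\le u_n\le2U$, optional stopping at bounded times and monotone convergence give the claim.

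**Part 2.** Fix a cell length $h$, and let $\psi(u)=\operatorname{dist}(u,h\mathbb Z)$. Each operation affects $\psi$ as follows.

- Adding $1$ to the clock raises $\psi$ by at most $1$.
- Rounding in a cell shorter than $h$ preserves the expectation of $\psi$, because $\psi$ is linear on that cell.
- Rounding in a cell of length at least $h$ sets $\psi$ to zero. If the length is exactly $h$, the decrease equals $d_n$.

Since $\psi(U)=0$ and $\psi\ge0$, the expected sum of $d_n$ over roundings in cells of length $h$ is at most $\mathbb E\zeta\le U$. There are at most $1+\log_2m$ lengths.

**Part 3.** Let $h=U/m$ and $\theta=\pm1/(512h)$. Let $g$ interpolate $e^{\theta(u-U)}$ linearly between multiples of $h$, so that $g(u)\ge e^{\theta(u-U)}$. Every rounding preserves the expectation of $g$.

Take an integer $u\in[p,p+h)$ with $p\in h\mathbb Z$, and put $q=(e^{\theta h}-1)/h$. Then
$$g(u+1)-g(u)=q\,g(p)\le q\,g(u).$$
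The inequality holds for both signs of $\theta$: either $q>0$ and $g$ increases, or $q<0$ and $g$ decreases.

Since $q\le\theta+\theta^2h$, the process $g(u_n)e^{-n(\theta+\theta^2h)}$, stopped at $\zeta$, is a nonnegative supermartingale starting at $1$. If the deviation in Part 3 occurs, it first occurs at some $n\le2U$, because $u_n-U\le U$. For the matching sign of $\theta$, the supermartingale is then at least
$$\exp\big(|\theta|U/128-2U\theta^2h\big)=\exp(m/2^{17}).$$
The maximal inequality for nonnegative supermartingales and a union bound over the two signs finish the proof. ∎

### Proof of Lemma 5.1

We use Burkholder's weak-type inequality [3]. For a martingale $(Y_t)$ and $x>0$,
$$\Pr\Big(\sum_{t\ge1}(Y_t-Y_{t-1})^2>x^2\Big)\le\frac{3\sup_t\mathbb E|Y_t|}{x}.$$

Let $A_t=(1-\gamma)\sum_{n<t}\gamma^n\varphi(I_n)$. Let $g(i)\in[0,1]$ be the expectation of $A_\infty$ for the chain started at $i$. Define the martingale
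$$Y_t=\mathbb E[A_\infty\mid I_0,\dots,I_t]-\tfrac12=A_t+\gamma^tg(I_t)-\tfrac12.$$
Since $\gamma^T=1/2$, we have $|A_\infty-1/2|\le D$, and so $\mathbb E|Y_t|\le\delta$. Also, $A_t\le D$ for $t\le T$.

By the inequalities of Markov, Doob and Burkholder, the events
$$D\le0.01,\qquad\sup_t|Y_t|\le0.01,\qquad\sum_t(Y_t-Y_{t-1})^2\le(12\delta)^2$$
fail with probabilities at most $1/8$, $1/8$ and $1/4$, respectively. Suppose that all three hold.

For $t\le T$ we then have $|g(I_t)-\gamma^{-t}/2|\le0.04$. Thus $g(I_t)<0.75$ for all $t\le T/2$, while $g(I_T)\ge0.96$.

Call $t\in(T/2,T]$ a *record* if $g(I_t)>g(I_n)$ for every $n<t$. Each record is a first visit. Let $\nu$ be the number of records. The increments $g(I_t)-g(I_{t-1})$ at records are positive. Their sum is at least the growth of the running maximum, which exceeds $1/5$. Since $1-\gamma\le1/T$, each record satisfies
$$Y_t-Y_{t-1}\ge\tfrac12\big(g(I_t)-g(I_{t-1})\big)-\tfrac1T.$$
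If $\nu<T/20$, the increments of $Y$ at records therefore sum to at least $1/20$. The Cauchy–Schwarz inequality gives $\nu(12\delta)^2\ge1/400$, that is, $\nu\ge(240\delta)^{-2}$. ∎

## B Proofs of main theorems for accuracy and memory complexity

### Proof of Theorem 4.1

Let $u_t$ be the clock reading at time $t$. Let $Z_t$ be the rounding error in the following step, so that line 7 produces $u_t+1+Z_t$.

**Step 1: Lower bound on $F^*$.** At $(s,u)$, play a maximizer in (4). By convexity, rounding does not decrease the expectation of $V$. By Lemma 4.1, a jump from $b$ to $b'$ decreases $V$ by at most $\sum_{b\le t<b'}f(t)$. Halting at $b$ discards at most $\sum_{t\ge b}f(t)$.

The skipped times lie outside the cover, so these losses total at most $\epsilon/4$. The clock halts in finite expected time by Lemma 4.3. Telescoping (4) gives $F^*\ge J^*-\epsilon/4$.

**Step 2: The extrapolated clock.** Fix any policy $\sigma$. Call the deviation in Part 3 of Lemma 4.3 a *failure*. Let $\tau$ be the first time by which the clock has halted or a failure has occurred.

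Let $e_t$ be the sum of the rounding errors since the last jump, or since time $0$ if there has been no jump. Then $e_t=0$ in the opening block. If $t<\tau$ and $u_t\in[U,2U)$ is in a regular block, summing over this block and the earlier ones gives
$$|e_t|\le U/64.\tag{7}$$

For the analysis only, draw $\eta$ uniformly from $[0,2]$ and $\xi$ uniformly from $[0,2/m]$, independently of each other and of the process. For $t<\tau$, define
$$z_t=u_t-e_t,\qquad y_t=u_t+\eta e_t+\xi z_t,$$
$$\bar y_t=y_t+1+\xi,\qquad y_t^+=\bar y_t+(1+\eta)Z_t.$$
All of these are nonnegative, and $y_0=z_0=0$. We claim that if $t+1<\tau$, then
$$z_{t+1}\ge z_t+1\qquad\text{and}\qquad y_{t+1}\ge y_t^+.\tag{8}$$
Without a jump, both are equalities. For a jump from $b$, the absence of a failure gives $|e_t+Z_t|\le b/128$. Therefore $z_t+1=b-(e_t+Z_t)\le2b$, and
$$y_t^+=b+\eta(e_t+Z_t)+\xi(z_t+1)\le2b.$$
After the jump, $y_{t+1}\ge z_{t+1}=u_{t+1}\ge2b$. This proves (8). In particular, $z_t\ge t$ for all $t<\tau$.

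**Step 3: Comparing the rewards.** Let $\theta=1-1/m$. We have $\mathbb E_{\eta,\xi}\,y_t=2u_t-\theta z_t$, so $u_t$ is the midpoint of $\theta z_t$ and $\mathbb E_{\eta,\xi}\,y_t$. The reward $R_u$ is convex and nonincreasing in $u$. Evaluating at $(s_t,a_t)$ for $t<\tau$,
$$2R_{u_t}\le R_{\theta z_t}+\mathbb E_{\eta,\xi}R_{y_t}\le R_t+\big(f(\theta t)-f(t)\big)+\mathbb E_{\eta,\xi}R_{y_t}.$$
Convexity also gives $f(\theta t)-f(t)\le\frac2m\big(f(t/2)-f(t)\big)$, and monotonicity gives $\sum_tf(t/2)\le2$. Since rewards are nonnegative, summing over $t<\tau$ yields
$$2\,\mathbb E\sum_{t<\tau}R_{u_t}\le J(\sigma)+\frac2m+\mathbb E\sum_{t<\tau}R_{y_t}.\tag{9}$$

**Step 4: Bounding the extrapolated return.** By (4) and $\bar y_t\ge y_t+1$,
$$R_{y_t}(s_t,a_t)\le V(s_t,y_t)-\sum_{s'}P(s'\mid s_t,a_t)V(s',\bar y_t).$$
By (8), monotonicity and $V\ge0$,
$$\mathbf 1\{t+1<\tau\}\,V(s_{t+1},y_{t+1})\le\mathbf 1\{t<\tau\}\,V(s_{t+1},y_t^+).$$
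Taking expectations and telescoping gives
$$\mathbb E\sum_{t<\tau}R_{y_t}\le J^*+\sum_{t\ge0}\mathbb E\Big[\mathbf 1\{t<\tau\}\big(V(s_{t+1},y_t^+)-V(s_{t+1},\bar y_t)\big)\Big].\tag{10}$$

**Step 5: The cost of one rounding.** Condition on the history up to $s:=s_{t+1}$, just before rounding, and suppose that $t<\tau$. If no rounding occurs, the corresponding term of (10) is zero.

Otherwise, $v=u_t+1$ lies strictly inside a cell $[p,p+h)$ of a regular block $[U,2U)$. Then $h\ge2$, so the cell has score at most $1$. Write $Z=Z_t$ and $d=\min\{v-p,\,p+h-v\}$. The variable $Z$ is independent of $(\eta,\xi)$, and
$$\mathbb EZ=0,\qquad|Z|\le h,\qquad\mathbb EZ^2=(v-p)(p+h-v)\le hd.$$

Set $\ell=\max\{2|e_t|,\ 2(z_t+1)/m\}$. By (7), we have $z_t+1\in[U/2,5U/2]$. Since $m\ge256$, it follows that
$$h\le U/m\le\ell\le U/32.$$
The difference $\bar y_t-v=\eta e_t+\xi(z_t+1)$ is a sum of two independent uniform variables, the longer of which has range $\ell$. Hence $\bar y_t$ has density at most $1/\ell$, and $|\bar y_t-p|\le3\ell$. In particular,
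$$[\bar y_t-3|Z|,\ \bar y_t+3|Z|]\subseteq W:=[p-6\ell,\ p+6\ell].$$

Let $\rho$ be the power of two in $[8\ell,16\ell)$. It is one of the radii in (2), and $\rho-|x-p|\ge\rho/4$ on $W$. By (6) and the bound on the score,
$$\kappa_s(W)\le\frac{4\Delta_s(p,\rho)}{\rho}\le\frac{64\,\ell\,c_U}{hmU}.\tag{11}$$

Convexity gives
$$V(s,y+x)-V(s,y)\le V'(s,y)\,x+|x|\,\kappa_s([y-|x|,y+|x|]).$$
Apply this with $y=\bar y_t$ and $x=(1+\eta)Z$, noting that $|x|\le3|Z|$. The linear term has mean zero. For fixed $Z$, Fubini's theorem and the density bound give
$$\mathbb E_{\eta,\xi}\,\kappa_s([\bar y_t-3|Z|,\ \bar y_t+3|Z|])\le\frac{6|Z|}{\ell}\,\kappa_s(W).$$
Together with (11), this shows that
$$\mathbb E\big[V(s,y_t^+)-V(s,\bar y_t)\big]\le\frac{18\,\mathbb EZ^2}{\ell}\,\kappa_s(W)\le\frac{1152\,c_U}{mU}\,d.$$
By Part 2 of Lemma 4.3 and $\sum_Uc_U\le6$, the sum on the right of (10) is at most $6912(1+\log_2m)/m$.

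**Step 6: Combining the bounds.** A failure occurs with probability at most $2Ne^{-m/2^{17}}$. By Part 1 of Lemma 4.3, the expected shaped reward after a failure is at most
$$\sum_UUf(U)\le\sum_U2\sum_{U/2\le t<U}f(t)\le2.$$
Hence $F(\sigma)\le\mathbb E\sum_{t<\tau}R_{u_t}+4Ne^{-m/2^{17}}$. Combining this with (9), (10), Step 5 and (1) proves (5).

Since $J(\sigma)\le J^*$, inequality (5) gives $F^*\le J^*+\epsilon/8$. Finally, if $F(\sigma)\ge F^*-\epsilon/8$, then (5) and Step 1 give
$$J(\sigma)\ge2(J^*-3\epsilon/8)-J^*-\epsilon/4=J^*-\epsilon.\qquad∎$$

### Proof of Theorem 4.2

**Existence.** By Lemma 4.2, lines 2–3 end with admissible grids that have at most $m+N(m+2m\log_2^2m)$ points per state.

Let $\bar U$ be the right end of the last block. Under every policy, the clock halts within $\bar U$ steps in expectation. The clocked MDP is therefore a finite transient MDP. It has an optimal deterministic stationary policy, which linear programming finds [13]. By Theorem 4.1, this policy is $\epsilon$-optimal. The size bounds follow from (1) and (3).

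**Estimating the optimal value.** Now assume exponential discounting and rational input. A cover as in (3) and suitable rational budgets are computable in polynomial time, and $\log\bar U$ is polynomially bounded.

Consider the *shared grid*, in which all cells of each block $[U,2U)$ have length $h_U$, for every state. It is admissible by Lemma 4.2. It has at most $m+Nm^2$ points, and constructing it requires no knowledge of $V$.

Compute the rewards $R_u$ to within $\epsilon/(16\bar U)$, using repeated squaring with truncation. This changes every $F(\sigma)$ by at most $\epsilon/16$. The linear program thus returns a policy that is optimal within $\epsilon/8$, together with an estimate of $J^*$ that has error at most $5\epsilon/16$. The running time is polynomial in the input length and $1/\epsilon$.

**Building the personalized grids.** The number $V(s,u)$ is the optimal value of the instance with initial state $s$ and rewards $\gamma_k^ur_k$. Perturbing these rewards by at most $\delta$ changes the value by at most $\delta$. The preceding procedure, run at a higher accuracy, therefore estimates $V(s,u)$ to within $1/(16Nm^2)$ in polynomial time.

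Since $\rho^2/h\ge U/m$ and $c_U\ge1/N$, these estimates determine each score (2) to within $1/4$. Halve a cell when $h>h_U$ and its estimated score exceeds $3/4$. Every halved cell has true score above $1/2$, and every final cell is admissible. Lemma 4.2 bounds both the size of the grids and the number of cells examined. Solving the resulting clocked MDP as above gives the controller. ∎

## C Proofs of main theorems for the trade-off

### Proof of Theorem 5.1

With one environment state, the memory $(I_t)$ is a time-homogeneous Markov chain. For $j=2,\dots,K$, let $\varphi_j(i)$ be the probability of playing an action $a\ge j$ in memory state $i$. Let $D_j$ be the mistiming of $\varphi_j$ at $T_j$.

**Step 1: Decomposing the loss.** Since $\gamma_{j-1}=\gamma_j^2$,
$$f_j(t)-f_{j-1}(t)=\int_{\gamma_j^{t+1}}^{\gamma_j^t}(1-2x)\,dx.$$
The integrand is nonnegative if $t\ge T_j$ and nonpositive otherwise. The indices $j$ with $T_j\le t$ form an initial segment. Telescoping therefore gives, for each action $a$,
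$$\max_kf_k(t)-f_a(t)=\sum_{j=2}^K|f_j(t)-f_{j-1}(t)|\cdot\big|\mathbf 1\{a\ge j\}-\mathbf 1\{t\ge T_j\}\big|.$$
Define the random function $\chi_j(x)=|\varphi_j(I_t)-\mathbf 1\{t\ge T_j\}|$ for $x\in(\gamma_j^{t+1},\gamma_j^t]$. Then $0\le\chi_j\le1$ and $\int_0^1\chi_j=D_j$. The suboptimality of the controller is
$$\frac1K\sum_{j=2}^K\mathbb E\int_0^1|1-2x|\,\chi_j(x)\,dx\ \ge\ \frac1{2K}\sum_{j=2}^K\mathbb ED_j^2.$$
The inequality holds because, for a given $D_j$, the integral is smallest when $\chi_j$ is the indicator of an interval centered at $1/2$.

**Step 2: Counting memory states.** For an $\epsilon$-optimal controller, Step 1 gives $\sum_j(\mathbb ED_j)^2\le2K\epsilon\le4(K-1)\epsilon$. Hence at least $(K-1)/2$ indices satisfy $\mathbb ED_j\le\sqrt{8\epsilon}$.

Take $\epsilon_0=10^{-7}$, and apply Lemma 5.1 to each such index with $\delta=\sqrt{8\epsilon}$. Since $T_j\ge\epsilon^{-2}$, the minimum in that lemma equals $(240\delta)^{-2}$. The windows $(T_j/2,T_j]$ are disjoint, and every trajectory has at most $|\mathcal I|$ first visits. Taking expectations,
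$$|\mathcal I|\ge\frac{K-1}2\cdot\frac12\cdot\frac1{240^2\cdot8\epsilon}.$$

**Step 3: Deterministic controllers.** Here the memory sequence iterates a fixed map, so every first visit occurs before time $|\mathcal I|$. Step 2 exhibits a first visit after time $T_j/2\ge T_0$. Hence $|\mathcal I|>T_0$. ∎

### Proof of Theorem 5.2

**Upper bound.** On the shared grid, the clock ignores states and actions. It depends only on $\epsilon$ and the cover, and it has at most $m+Nm^2+1$ states. By Lemma 4.2, this grid is admissible for all environments, rewards and weights. Theorem 4.1 shows that the clock is universal, and (1) and (3) give its size.

**Lower bound.** Let $(I_t)$ be an $\epsilon$-universal clock on a set $\mathcal I$. Fix $j\ge2$, and write $T=T_j$, $\gamma=\gamma_j$ and $x_t=\gamma^t$.

*A family of environments.* Give clients $j-1$ and $j$ weight $1/2$ each. Let $\mu$ be a distribution on $\{1,\dots,L\}$. The initial state leads to a random position on a deterministic countdown path, so that a single decision state is reached at time $t\sim\mu$. No reward is paid before that time. The decision state has two actions, each leading to an absorbing state:

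- *Early* pays client $j-1$ a reward of $1$ now and at every later step. It contributes $x_t^2/2$ to $J$.
- *Late* pays client $j$ a reward of $1/2$ now and at every later step. It contributes $x_t/4$ to $J$.

An optimal policy chooses *Late* exactly when $t\ge T$. Suppose that the action rule chooses *Late* with probability $\varphi(i)$ in memory state $i$, and put
$$b_t(\varphi)=\mathbb E\big|\varphi(I_t)-\mathbf 1\{t\ge T\}\big|.$$
The clock is independent of the arrival time, so the suboptimality is
$$\sum_{t=1}^L\mu(t)\cdot\tfrac12x_t\,|x_t-\tfrac12|\,b_t(\varphi).$$

*One rule for all arrival times.* This expression is linear in $\mu$ and affine in $\varphi\in[0,1]^{\mathcal I}$. By universality, for every $\mu$ some $\varphi$ makes it at most $\epsilon$. By the minimax theorem, a single $\varphi$ satisfies
$$x_t\,|x_t-\tfrac12|\,b_t(\varphi)\le2\epsilon\tag{12}$$
for all $1\le t\le L$. The sets of such $\varphi$ are compact and decrease with $L$. Hence some $\varphi$ satisfies (12) for every $t\ge1$.

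*Bounding its mistiming.* We have $\mathbb ED=(1-\gamma)\sum_tx_tb_t(\varphi)$ and $1-\gamma\le1/T\le\epsilon$. The time $t=0$, the times with $|t-T|\le\epsilon T$, and the times with $x_t\le\epsilon$ contribute at most $5\epsilon$ in total.

Every remaining time satisfies $t<T\log_2(1/\epsilon)$ and $|t-T|>\epsilon T\ge1$. Moreover, $|x_t-\frac12|\ge\frac14\min\{1,|t-T|/T\}$. By (12), these times contribute at most
$$\frac{8\epsilon}T\sum_t\Big(1+\frac T{|t-T|}\Big)=O\big(\epsilon\log(1/\epsilon)\big).$$

*Conclusion.* Apply Lemma 5.1 with $\delta=C\epsilon\log(1/\epsilon)$ for a suitable absolute constant $C$, using $T\ge\epsilon^{-2}$. In expectation, the clock makes $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ first visits during $(T_j/2,T_j]$. The clock is the same for every $j$, and the $K-1$ windows are disjoint. Summing over $j$ proves the lower bound. ∎
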